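# How Much of the Pot Must Be Raffled? Truthful and Sybilproof Wagering with Risk-Averse Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The lottery wagering mechanism of Chen, Liu and Wang gives the whole pot to one of $N$ agents, and much of their paper seeks the same guarantees with less risk. We ask how far the risk can be reduced if truthfulness and sybilproofness must also hold for agents who dislike risk. Consider a binary event and any anonymous, individually rational, strictly incentive compatible and ex-post budget-balanced mechanism. Suppose it is truthful and sybilproof for one loss-averse utility, however close to linear. We show that when an even number of agents stake equal parts of a fixed pot and all predict the same $r\in(0,1)$, a constant expected share of the pot is paid out in jackpots, and returns have variance $\Omega(N)$.

For mechanisms that pay weighted scores in expectation, we determine the smallest such share exactly in the large-population limit. It is the entropy of the scoring rule, which is $r(1-r)$ for the Brier score. One new mechanism attains it for every $r$, and is truthful and sybilproof for every increasing concave utility. We also show that the low-variance mechanism of Chen, Liu and Wang is not sybilproof, even for risk-neutral agents.

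## 1 Introduction

A wagering mechanism collects a prediction and a wager from each agent, and redistributes the wagers once the event is observed. The central example is the weighted score wagering mechanism (WSWM) of Lambert et al. (2008, 2015). Freeman et al. (2017) proved that a deterministic mechanism cannot combine Pareto optimality with individual rationality, incentive compatibility and budget balance. Chen, Liu and Wang (2019), henceforth CLW, escaped this impossibility by randomizing. Their lottery mechanism (LWS) raffles off the whole pot and has all eight properties on their list.

However, LWS is very risky. With $N$ equal wagers, returns have variance of order $N$, and all agents but one lose everything. CLW therefore developed a surrogate mechanism (RP-SWME), and compared the two by variance and by the probability of losing money. These criteria matter to agents who are not risk neutral, while the incentive guarantees were stated only for agents who are. We ask how much risk remains necessary once the guarantees cover the agents who care about it.

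We first prove a lower bound (Theorem 1). Take any anonymous, individually rational, strictly incentive compatible and ex-post budget-balanced mechanism for a binary event. Require truthfulness and sybilproofness for a single loss-averse or quadratic utility. Then, for a fixed pot and even $N$, returns have variance $\Omega(N)$ *even when all agents agree*. The constant does not depend on how slight the risk aversion is. So the order of the variance of LWS cannot be improved.

We then design the refund lottery wagering mechanism (RLW), which either raffles off the pot or returns every wager. It pays WSWM in expectation, and it resists sybils with arbitrary reports under every increasing concave utility. When all agents predict $r$, it holds the raffle with probability $h(r)$, the entropy of the scoring rule. Consider all mechanisms that pay WSWM in expectation and meet the requirements above for one loss-averse utility. Among them, $h(r)$ is the asymptotically optimal value at such a consensus, both of the share of the pot paid in jackpots and of the probability of losing money (Corollary 1). For the Brier score it is at most $1/4$, whereas both quantities tend to $1$ under LWS.

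Jackpots are not confined to unanimous reports. Suppose a mechanism pays the Brier WSWM in expectation and resists sybils with arbitrary reports under all loss-averse utilities. We show that it needs jackpots at every report profile of an even number of unit wagers. If only agents with wagers up to $k\le N/2$ must be deterred, the optimal mean square return, under the worse outcome, is $\Theta(k)$ (Theorems 3 and 4).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 defines the new properties and gives the counterexample for RP-SWME. Section 5 proves the lower bound, and Section 6 presents RLW. Section 7 contains the extensions, and Section 8 concludes.

## 2 Related works

Lambert et al. (2008, 2015) introduced and characterized WSWM. Chen et al. (2014) studied its arbitrage opportunities, and Freeman et al. (2017) its efficiency. CLW is the closest work to ours. They observed that mixing LWS into WSWM with any positive probability preserves all eight properties. Hence those properties alone place no positive floor on the variance when agents agree.

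Paying in lottery tickets is a classical way to neutralize risk attitudes (Allen, 1987; Karni, 2009; Hossain and Okui, 2013). Witkowski et al. (2023) note that their single-prize forecasting competition has this robustness, and the same reasoning applies to LWS. Liu and Saona (2026) design scoring rules for a risk-averse forecaster. We know of no earlier lower bound on the lottery that a self-financed mechanism must run.

In other settings, risk aversion is handled by removing randomness. Dughmi and Peres (2012) insure bidders against the coins of a mechanism. Chen, Papadimitriou and Roughgarden (2019) show that dividing a block reward deterministically is sybilproof and collusion-proof for risk-averse miners. We find that eliciting beliefs forces randomness to be added.

Our Lemma 2 rests on a separability property akin to the one behind the posted-price theorem of Hagerty and Rogerson (1987). We prove it without smoothness assumptions, using a continuous analogue of the hook walk of Greene et al. (1979). Mechanism 2 uses systematic sampling (Madow, 1949).

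## 3 Preliminaries

There are $N\ge2$ agents with immutable beliefs about an event $X\in\{0,1\}$. Agent $i$ reports $p_i\in[0,1]$ and has an exogenous wager $w_i>0$. The *pot* is $W=\sum_i w_i$. Given the reports, the wagers and the outcome, a randomized wagering mechanism draws net-payoffs $\Pi_i\ge-w_i$.

We write $\Pi_S=\sum_{i\in S}\Pi_i$ and $z^\pm=\max(\pm z,0)$. The expectation $\mathbb E_r$ is over $X\sim\mathrm{Bernoulli}(r)$ and the coins of the mechanism. For $f=(f_0,f_1)$, let $\langle p,f\rangle=pf_1+(1-p)f_0$.

The eight properties of CLW are the following.

- **(a) Individual rationality (IR).** Each agent has a report whose expected net-payoff is nonnegative under his belief.
- **(b) Incentive compatibility.** Reporting the belief maximizes expected net-payoff, weakly (WIC) or strictly (SIC).
- **(c) Ex-post budget balance (EBB).** Always $\sum_i\Pi_i=0$.
- **(d) Sybilproofness.** Splitting a wager among accounts with the same report does not raise the expected net-payoff under either outcome.
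- **(e) Anonymity** and **(f) neutrality.** The labels of agents and of outcomes, respectively, do not matter.
- **(g) No arbitrage.** Every agent can lose money.
- **(h) Pareto optimality.** Of any two agents with different reports, at least one can lose his whole wager.

We call a mechanism *standard* if it is IR, WIC, EBB and anonymous. In a standard mechanism,

$$\mathbb E_r\Pi_i=0\ \text{ for every } i \text{ whenever all agents report } r,\tag{1}$$

because these expectations are nonnegative and sum to zero.

### 3.1 Scoring rules and weighted scores

Fix a strictly proper scoring rule $s_x(p)\in[0,1]$. Its *loss* is $\ell_x(p)=s_x(x)-s_x(p)\in[0,1]$, and its *entropy* is $h(r)=\langle r,\ell(r)\rangle$. The Brier score has $\ell_x(p)=(p-x)^2$ and $h(r)=r(1-r)$. The rule is *symmetric* if $s_1(p)=s_0(1-p)$.

For $y<y'$, the affine function $p\mapsto\langle p,\ell(y')-\ell(y)\rangle$ is positive at $y$ and negative at $y'$. Hence

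$$y\mapsto\langle p,\ell(y)\rangle\ \text{ strictly decreases on }[0,p]\text{ and strictly increases on }[p,1].\tag{2}$$

In particular, $\ell_0$ increases from $\ell_0(0)=0$, and $\ell_1$ decreases to $\ell_1(1)=0$.

WSWM pays $\Pi_i^{\mathsf{WS}}=w_i(\bar\ell_x-\ell_x(p_i))$, where $\bar\ell_x=\sum_jw_j\ell_x(p_j)/W$. Suppose accounts $(p_l,w_l)$ with total wager $w$ face opponents whose wager-weighted mean loss is $m_x$. Together these accounts receive

$$\frac{W-w}{W}\sum_l w_l\bigl(m_x-\ell_x(p_l)\bigr).\tag{3}$$

A mechanism *implements WSWM* if it is EBB and anonymous, and always $\mathbb E[\Pi_i\mid X=x]=\Pi_i^{\mathsf{WS}}$. By (3), every implementation satisfies (a)–(e), with SIC. LWS is the implementation that gives the pot to agent $i$ with probability $(w_i+\Pi_i^{\mathsf{WS}})/W$.

## 4 Wagering with risk-averse agents

A *utility* is a strictly increasing concave function $u$ of the net-payoff on $[-W,W]$. Our main lower bound uses either of two families:

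- *loss-averse* utilities $u(z)=z-\gamma|z|$, with $0<\gamma<1$;
- *quadratic* utilities $u(z)=z-\gamma z^2$, with $0<\gamma\le 1/(2W)$.

### 4.1 Desirable properties

**(i) Incentive compatibility under risk aversion** extends (b).

**Definition 1.** A mechanism is **$u$-IC** if, for all wagers and all reports of the others, an agent with belief $p$ maximizes $\mathbb E_p\,u(\Pi_i)$ by reporting $p$.

**(j) Sybilproofness under risk aversion** extends (d). An agent who controls a set $S$ of accounts has utility $u(\Pi_S)$.

**Definition 2.** A mechanism is **$u$-sybilproof** if an agent with belief $p$ always weakly prefers one truthful account to any split of his wager among accounts that all report $p$. It is **strongly $u$-sybilproof** if he weakly prefers it to any split among one or more accounts with arbitrary reports.

The strong version implies both $u$-IC and $u$-sybilproofness.

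**Measures of risk.** For a profile of reports and wagers, define the *mean square return* and the *jackpot share* by

$$V(r)=\frac1N\sum_i\mathbb E_r\Bigl(\frac{\Pi_i}{w_i}\Bigr)^2,\qquad J_\varepsilon(r)=\frac1W\,\mathbb E_r\sum_iY_i\,\mathbf 1[Y_i>\varepsilon W],$$

where $Y_i=w_i+\Pi_i$ is the payoff of agent $i$. Thus $J_\varepsilon$ is the expected fraction of the pot paid in prizes larger than $\varepsilon W$.

The *consensus at $r$* is the profile in which all $N$ agents wager $W/N$ and report $r$. There, by (1) and anonymity, $V(r)$ is the variance of each agent's return in any standard mechanism.

| Mechanism | (a)–(h) | $u$-IC for all $u$ | Strongly $u$-sybilproof for all $u$ | $J_\varepsilon(r)$ | $V(r)$ |
|---|---|---|---|---|---|
| WSWM | False | False | False | $0$ | $0$ |
| RP-SWME | False | False | False | $0$ | $\le1$ |
| LWS | True | True | True | $1$ | $N-1$ |
| RLW (this paper) | True | True | True | $r(1-r)$ | $r(1-r)(N-1)$ |
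| Capped lottery (this paper) | True | True | For wagers $\le k$ | $0$ | $<4k$ |

*Table 1: Properties under the Brier score. The last two columns refer to the consensus at $r$ with unit wagers, for fixed $\varepsilon\in(0,1)$, fixed $k\ge1$ and large even $N$.*

**Properties of existing wagering mechanisms.** WSWM and RP-SWME move no money when two agents both report $1/2$. By inequality (7) below, neither is $u$-IC for a loss-averse $u$. RP-SWME also fails (d), contrary to Theorem 2 of CLW.

**Example 1.** RP-SWME pairs agents uniformly at random and pays WSWM in expectation within each pair. Use the Brier score and let $X=1$. One agent wagers $3$ and reports $1$. Three others wager $1$ each and report $0$. By (3), the first agent expects $3/4$.

Now let him open three unit accounts, all reporting $1$. Each account meets an outsider with probability $3/5$ and then expects $1/2$. Otherwise it expects $0$. His total is $9/10>3/4$.

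The gap is in Lemma 3 of CLW. Its proof applies two-agent sybilproofness to accounts that each play a separate game against an opponent's full wager.

## 5 A lower bound at consensus

The argument has three steps. Truthfulness forces two agents to gamble even when they agree. Sybilproofness prevents them from diversifying this gamble by splitting. Finally, a random half of a large crowd can bear risk of order $W$ only if single payoffs are of order $W$.

### 5.1 A boundary formula

A bounded map $f:[0,1]\to\mathbb R^2$ is *proper* if $\langle p,f(p)\rangle\ge\langle p,f(p')\rangle$ for all $p,p'$. It is *signed proper* if it is a difference of two proper maps. Signed proper maps form a vector space that contains the constants.

**Lemma 1.** *Let $f$ be signed proper and $F(p)=\langle p,f(p)\rangle$. Then $f_1-f_0$ has bounded variation, and $F(p)-F(p')=\int_{p'}^p(f_1-f_0)$. For $0<r<1$,*

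$$F(r)=rf_1(1)+r\int_r^1\frac{f_0(p)}{p^2}\,dp=(1-r)f_0(0)+(1-r)\int_0^r\frac{f_1(q)}{(1-q)^2}\,dq.\tag{4}$$

*In particular, $F(r)\ge rf_1(1)$ if $f\ge0$.*

*Proof.* If $f$ is proper, then $F$ is a maximum of affine functions, and $f_1(p)-f_0(p)$ is a bounded subgradient at $p$ (see Gneiting and Raftery, 2007). This gives the first two claims, which extend by linearity. Therefore $(F/p)'=-f_0/p^2$ and $(F/(1-p))'=f_1/(1-p)^2$ almost everywhere. Integrate the first over $[r,1]$ and the second over $[0,r]$. ∎

The next lemma expresses what happens when two agents agree in terms of what happens when one of them is certain and right.

**Lemma 2.** *Let $f:[0,1]^2\to\mathbb R^2$ be bounded and signed proper in each variable separately. For $0<r<1$,*

$$\langle r,f(r,r)\rangle=\int_0^r f_1(1,q)\,\frac{1-r}{(1-q)^2}\,dq+\int_r^1f_0(p,0)\,\frac{r}{p^2}\,dp.\tag{5}$$

*The two weights have total masses $r$ and $1-r$, respectively.*

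*Proof.* Let $R(p,q)=f(p,q)-f(p,r)-f(r,q)+f(r,r)$ and $D=R_1-R_0$. The map $R$ is signed proper in each variable, and it vanishes when $p=r$ or $q=r$. For $q<r<p$, Lemma 1 gives

$$\langle p,R(p,q)\rangle=\int_r^pD(t,q)\,dt,\qquad\langle q,R(p,q)\rangle=-\int_q^rD(p,t)\,dt.\tag{6}$$

Subtracting,

$$(p-q)D(p,q)=\int_r^pD(t,q)\,dt+\int_q^rD(p,t)\,dt.$$

Consider the following random step from $(p,q)$. Draw $\tau$ uniformly from $[0,1]$. Replace $p$ by $\tau$ if $r<\tau<p$, replace $q$ by $\tau$ if $q<\tau<r$, and otherwise stay. The last equation says that this step preserves the expectation of $D$.

Run $n$ steps from two starting points $(p,q)$ and $(p',q')$ in the region $q<r<p$, using the same draws. The two walks coincide once one draw has landed in $(r,\min(p,p'))$ and another in $(\max(q,q'),r)$. Hence $|D(p,q)-D(p',q')|$ is at most $2\sup|D|$ times the probability that this has not yet happened, and that probability tends to $0$. We take these expectations one draw at a time, so only one-variable sections of $D$ are integrated and joint measurability is not needed.

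So $D$ equals a constant $c$ on this region. By (6), $R_1(1,0)=c(1-r)$ and $R_0(1,0)=-cr$, and thus $\langle r,R(1,0)\rangle=0$. Equivalently,

$$\langle r,f(r,r)\rangle=\langle r,f(r,0)\rangle+\langle r,f(1,r)\rangle-\langle r,f(1,0)\rangle.$$

Apply the first form of (4) to $f(\cdot,0)$ and the second to $f(1,\cdot)$. The terms in $f(1,0)$ cancel, leaving (5). The masses follow by direct integration. ∎

### 5.2 From coalitions to jackpots

**Lemma 3.** *Let $y_1,\dots,y_N\ge0$ sum to $W$, and let $\pi_i=y_i-W/N$. For a uniformly random set $S$ of $k$ agents,*

$$\mathbb E\,\pi_S=0,\qquad\mathbb E\,\pi_S^2=\frac{k(N-k)}{N(N-1)}\sum_i\pi_i^2.$$

*If $k=N/2$, then also $\mathbb E|\pi_S|\le\frac12\sum_{i:\,y_i>\varepsilon W}y_i+\frac W2\sqrt\varepsilon$ for every $\varepsilon>0$.*

*Proof.* An agent lies in $S$ with probability $k/N$, and a pair with probability $k(k-1)/(N(N-1))$. Together with $\sum_i\pi_i=0$, this gives the two identities.

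If $k=N/2$, then $\pi_S=\frac12\sum_i\xi_iy_i$, where $\xi_i=1$ on $S$ and $\xi_i=-1$ elsewhere. Bound the terms with $y_i>\varepsilon W$ by the triangle inequality. Since $\mathbb E\,\xi_i\xi_j<0$ for $i\ne j$, the sum of the remaining terms $\xi_iy_i$ has second moment at most $\sum_{i:\,y_i\le\varepsilon W}y_i^2\le\varepsilon W^2$. Cauchy–Schwarz finishes the proof. ∎

### 5.3 The bound

A mechanism that always returns the wagers carries no risk, so the bound must depend on the strength of the incentives. Let two agents wager $W/2$ each and report $p$ and $q$. Let $Z(p,q)$ be the net-payoff of the first, and let $\mu_x(p,q)=\mathbb E[Z(p,q)\mid X=x]$. The *stake* of the mechanism at $r$ is

$$\sigma(r)=\frac4W\int_0^r\mu_1(1,q)\,\frac{1-r}{(1-q)^2}\,dq.$$

It measures what an agent who is certain and right wins from one opponent. It does not depend on $N$.

**Theorem 1.** *Let $u$ be one loss-averse or quadratic utility. Let a standard mechanism be $u$-IC and $u$-sybilproof in games with pot $W$. For even $N$ and $0<r<1$, the following hold at the consensus at $r$.*

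1. *If $u$ is loss-averse, then $V(r)\ge\sigma(r)^2(N-1)$, and $J_\varepsilon(r)\ge\sigma(r)-\sqrt\varepsilon$ for every $\varepsilon>0$.*
2. *If $u$ is quadratic, then $V(r)\ge\dfrac{\sigma(r)^2}{4r(1-r)}(N-1)$.*

*Moreover, $\sigma(r)>0$ if the mechanism is SIC, and $\sigma(r)=h(r)$ if it implements WSWM.*

*Proof.* Write $u(z)=z-\gamma\varphi(z)$, where $\varphi(z)$ is $|z|$ or $z^2$. Put $\eta=W\sigma(r)/4$, which is nonnegative by IR and WIC.

**Step 1. Two agents who agree must gamble.** By EBB, the second agent receives $-Z$, and $|Z|\le W/2$. By WIC, $\mu$ is proper in $p$ and $-\mu$ is proper in $q$. Apply Lemma 2 to $\mu$. The left side of (5) is zero by (1), and the first integral is $\eta$. So the second integral is $-\eta$.

Let $f_x(p,q)=\mathbb E[\varphi(Z(p,q))\mid X=x]$. Since $\varphi$ is even, $u$-IC says that $\mu-\gamma f$ is proper in $p$ and that $-\mu-\gamma f$ is proper in $q$. Hence $f$ is signed proper in each variable, however small $\gamma$ is.

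Apply Lemma 2 to $f$. Use $f_x\ge\varphi(\mu_x)$, and then Jensen's inequality in each integral. This yields

$$\mathbb E_r\,\varphi(Z(r,r))\ \ge\ r\,\varphi\Bigl(\frac\eta r\Bigr)+(1-r)\,\varphi\Bigl(\frac{-\eta}{1-r}\Bigr).\tag{7}$$

The right side is $2\eta$ for $\varphi(z)=|z|$, and $\eta^2/(r(1-r))$ for $\varphi(z)=z^2$.

**Step 2. Splitting cannot reduce the gamble.** Let both agents believe and report $r$. Split the first into $N/2$ equal accounts, and then split the second in the same way.

At each stage the two sides have opposite total net-payoffs, and these have mean zero by (1). So each side has expected utility $-\gamma\,\mathbb E_r\varphi(T)$, where $T$ is the total net-payoff of the first side. By $u$-sybilproofness, neither split decreases $\mathbb E_r\varphi(T)$. By anonymity, at the consensus, $\mathbb E_r\varphi(\Pi_S)$ is at least the right side of (7) for every set $S$ of $N/2$ agents.

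**Step 3. Averaging over coalitions.** Choose $S$ uniformly and independently of everything else. Lemma 3, applied to each realization of the payoffs, gives

$$\mathbb E\,\Pi_S^2=\frac{W^2\,V(r)}{4(N-1)},\qquad\mathbb E|\Pi_S|\le\frac W2\bigl(J_\varepsilon(r)+\sqrt\varepsilon\bigr).$$

In the loss-averse case, $\mathbb E|\Pi_S|\ge W\sigma(r)/2$, and hence $\mathbb E\,\Pi_S^2\ge W^2\sigma(r)^2/4$. In the quadratic case, $\mathbb E\,\Pi_S^2\ge W^2\sigma(r)^2/(16r(1-r))$. Both claims follow.

**The value of the stake.** Assume SIC. For $q<1$ and $p=(1+q)/2$, IR, SIC and (1) give

$$0\le2\langle p,\mu(p,q)\rangle=\mu_1(p,q)+\langle q,\mu(p,q)\rangle<\mu_1(1,q)+\langle q,\mu(q,q)\rangle=\mu_1(1,q).$$

So $\sigma(r)>0$. For an implementation of WSWM, (3) gives $\mu_1(1,q)=W\ell_1(q)/4$. The second form of (4), applied to $\ell$, then gives $\sigma(r)=h(r)$. ∎

## 6 Refund lottery wagering mechanisms

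For $\varphi(z)=|z|$, inequality (7) is tight when an agent who is certain and right never loses money to a single opponent. LWS lacks this feature because it always holds its raffle. The following mechanism sometimes cancels the raffle, with a probability governed by the reports.

> **Mechanism 1: Refund Lottery Wagering (RLW)**
>
> 1. Let $a=\min_jp_j$ and $b=\max_jp_j$.
> 2. After observing $x$, set $t_i(x)=\ell_x(a)+\ell_x(b)-\ell_x(p_i)$.
> 3. Select at most one winner, choosing agent $i$ with probability $w_it_i(x)/W$.
> 4. The winner receives the pot. If there is no winner, return all wagers.

**Theorem 2.** *For every strictly proper $s$ with values in $[0,1]$, RLW implements WSWM and is strongly $u$-sybilproof for every utility $u$. It satisfies (a)–(e), (g) and (h), and also (f) if $s$ is symmetric. At the consensus at $r$, it has $V(r)=h(r)(N-1)$, and $J_\varepsilon(r)=h(r)$ for $1/N\le\varepsilon<1$.*

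*Proof.* By monotonicity, $\ell_x(p_i)$ lies between $\ell_x(a)$ and $\ell_x(b)$. So does $t_i(x)$. Thus $t_i(x)\in[0,1]$, and the mechanism is well defined.

**(a)–(f):** The expected net-payoff of agent $i$ under outcome $x$ is

$$w_it_i(x)-w_i\sum_j\frac{w_jt_j(x)}W=w_i\bigl(\bar\ell_x-\ell_x(p_i)\bigr).$$

EBB and anonymity hold by construction, so RLW implements WSWM. If $s$ is symmetric, relabeling the outcomes only exchanges the terms $\ell_x(a)$ and $\ell_x(b)$, which gives (f).

**(g) No arbitrage and (h) Pareto optimality:** We have $t_j(1)=\ell_1(b)+(\ell_1(a)-\ell_1(p_j))$, which vanishes only if $b=1$ and $p_j=a$. Likewise, $t_j(0)$ vanishes only if $a=0$ and $p_j=b$. These conditions are incompatible. So every agent can win the pot, and therefore every agent can lose his whole wager.

**(i) and (j) Incentives under risk aversion:** Let an agent with belief $p$ and wager $w<W$ use accounts $(p_l,w_l)$. Let $a$ and $b$ be the resulting extreme reports, and put $K=\langle p,\ell(a)+\ell(b)\rangle$. His total net-payoff is $W-w$, $-w$ or $0$. Under his belief, the first two have probabilities

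$$\frac1W\Bigl(wK-\sum_lw_l\langle p,\ell(p_l)\rangle\Bigr)\qquad\text{and}\qquad\frac{(W-w)K-C}W,$$

where $C$ does not depend on his strategy. Let $g=u(W-w)-u(0)>0$ and $d=u(0)-u(-w)$. Up to an additive constant, his expected utility is

$$-\frac{(W-w)d-wg}{W}\,K\;-\;\frac gW\sum_lw_l\langle p,\ell(p_l)\rangle.$$

Concavity gives $(W-w)d\ge wg$. It therefore suffices to show that one truthful account minimizes both $K$ and the sum.

For the sum, this is propriety. For $K$, let $a_0$ and $b_0$ be the extreme reports of the other agents. Every strategy has $a\le a_0$ and $b\ge b_0$. By (2), $K$ is smallest at $a=\min(a_0,p)$ and $b=\max(b_0,p)$, and the truthful report produces exactly these values.

**Risk at consensus:** Here $t_i(x)=\ell_x(r)$. So with probability $h(r)$ a uniformly random agent takes the pot, and otherwise no money moves. This gives the stated values. ∎

**Corollary 1.** *Fix $s$, $r\in(0,1)$, an even $N$ and one loss-averse utility $u$. Among implementations of WSWM that are $u$-IC and $u$-sybilproof, at the consensus at $r$,*

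$$h(r)-\sqrt\varepsilon\ \le\ \inf J_\varepsilon(r)\ \le\ h(r)\qquad(1/N\le\varepsilon<1),$$

$$h(r)-2N^{-1/3}\ \le\ \inf\,\mathbb P_r(\Pi_i<0)\ \le\ h(r).$$

*The same bounds hold among implementations that are strongly $u$-sybilproof for every utility $u$.*

*Proof.* RLW gives the upper bounds, and Theorem 1 gives the first lower bound. For the second, an agent loses at most $W/N$, and fewer than $1/\varepsilon$ payoffs exceed $\varepsilon W$. By anonymity and EBB,

$$\mathbb P_r(\Pi_i<0)\ge\frac1W\sum_j\mathbb E_r\Pi_j^-=\frac1W\sum_j\mathbb E_r\Pi_j^+\ge J_\varepsilon(r)-\frac1{\varepsilon N}.$$

Take $\varepsilon=N^{-2/3}$. ∎

Thus serving one slightly loss-averse type already requires the same limiting jackpot share as serving all risk-averse types against arbitrary sybils.

For the Brier score, Theorem 1 also bounds the variance of any implementation that serves a quadratic utility below by $r(1-r)(N-1)/4$. In that class, the standard deviation of RLW is within a factor $2$ of optimal at every consensus with even $N$.

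## 7 Extensions

### 7.1 Arbitrary reports and bounded sybil attacks

If sybils may submit different reports, one agent can imitate any coalition. This carries the lower bound to every report profile.

**Theorem 3.** *Let $1\le k\le N/2$ be an integer. Suppose an implementation of the Brier WSWM is strongly $u$-sybilproof for agents with wager $k$, for every loss-averse $u$. Then every report profile of $N$ agents with unit wagers has an outcome $x$ with $V(x)\ge k/256$. If $k=N/2$, then also $J_\varepsilon(x)\ge1/16-\sqrt\varepsilon$ for every $\varepsilon>0$.*

*Proof.* Since $p^2+(1-p)^2\le1$, we have $\min(\bar\ell_0,\bar\ell_1)\le1/2$. The hypotheses are unchanged by relabeling outcomes, so assume $\bar\ell_0\le1/2$. Let $r=3/4$ and $\kappa=k(N-k)/N$.

Fix a set $S$ of $k$ agents, and let $m_x$ be the mean loss outside $S$. Replace $S$ by one agent with wager $k$, whose net-payoff from report $p$ is $Z(p)$. By (3), $\mathbb E[Z(p)\mid X=x]=\kappa(m_x-\ell_x(p))$.

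As in Step 1 above, the conditional expectations of $Z^+=(Z+|Z|)/2$ form a signed proper map of $p$. This map is nonnegative, so Lemma 1 gives

$$\mathbb E_rZ(r)^+\ge r\,\mathbb E[Z(1)^+\mid X=1]\ge r\kappa m_1.$$

Subtracting $\mathbb E_rZ(r)=\kappa\bigl(rm_1+(1-r)m_0-r(1-r)\bigr)$ yields

$$\mathbb E_rZ(r)^-\ge\kappa(1-r)(r-m_0).$$

An agent with belief $r$ could split and recreate the original profile. As $\gamma\to1$, the utility $z-\gamma|z|$ tends to $-2z^-$. Strong sybilproofness therefore gives $\mathbb E_r\Pi_S^-\ge\mathbb E_rZ(r)^-$.

Now choose $S$ uniformly. Then $m_0$ has mean $\bar\ell_0\le1/2$, and $\Pi_S$ has mean zero. So $\mathbb E|\Pi_S|=2\,\mathbb E\,\Pi_S^-\ge\kappa/8$. This inequality also holds conditionally on some outcome $x$. For that outcome, Lemma 3 gives

$$\frac{\kappa^2}{64}\le\frac{\kappa N}{N-1}V(x).$$

Since $\kappa\ge k/2$ and $N\ge2$, we get $V(x)\ge k/256$. If $k=N/2$, Lemma 3 also gives $N/32\le\frac N2(J_\varepsilon(x)+\sqrt\varepsilon)$. ∎

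Equal prizes of size proportional to $k$ match this bound.

> **Mechanism 2: Capped Lottery with parameter $k\ge0$**
>
> 1. Let $B=\max(k,\max_iw_i)$, $n=\max(1,\lfloor W/(2B)\rfloor)$ and $P=W/n$.
> 2. Tile $[0,W)$, in uniformly random order, with half-open intervals of lengths $y_i=w_i+\Pi_i^{\mathsf{WS}}$.
> 3. Draw $\theta$ uniformly from $[0,P)$. For $j=0,\dots,n-1$, pay $P$ to the agent whose interval contains $\theta+jP$.

**Theorem 4.** *The capped lottery implements WSWM. It satisfies (a)–(e), (g) and (h), and also (f) if $s$ is symmetric. For every utility $u$, it is $u$-IC, and it is strongly $u$-sybilproof for agents with wager at most $k$. With unit wagers and $k\ge1$, it has $V(x)<4k$ at every report profile and outcome.*

*Proof.* We have $\min(2B,W)\le P<4B$. By (3),

$$0\le y_i\le w_i(2-w_i/W)<\min(2w_i,W)\le P.$$

So agent $i$ receives $P$ with probability $y_i/P<1$, and nothing otherwise. The prizes total $W$, and the construction treats agents symmetrically. This gives the implementation claim and properties (a)–(h) as stated. It also gives $u$-IC, because expected utility is an increasing affine function of expected payoff.

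An agent with wager $w\le k$ cannot change $P$ by splitting. His total payoff $Y$ is a nonnegative integer multiple of $P$, so concavity gives

$$u(Y-w)\le u(-w)+\frac YP\bigl(u(P-w)-u(-w)\bigr).$$

With one account this is an equality. By (3), one truthful account also maximizes the expectation of $Y$. This proves strong $u$-sybilproofness.

With unit wagers, $V(x)=\frac1N\sum_i(Py_i-2y_i+1)=P-1<4k$. ∎

With $k=0$ and equal wagers, the same computation gives $V<3$. This provides the low variance that RP-SWME was designed for, together with (d) and with truthfulness under every utility. It also shows that Theorem 1 needs $u$-sybilproofness. WSWM, which is $u$-sybilproof by (3), shows that the theorem needs $u$-IC.

### 7.2 Other utility functions

The linear growth of the variance does not depend on our two families of utilities.

**Theorem 5.** *Let $u$ be a twice differentiable utility with $0<c\le-u''\le C$ on $[-W/2,W/2]$. Let a standard mechanism be $u$-IC and $u$-sybilproof. For even $N$, at the consensus at $r\in(0,1)$,*

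$$V(r)\ge4r\Bigl(\frac cC\cdot\frac{\mu_1(1,r)}W\Bigr)^2(N-1).$$

*If the mechanism is SIC, then $\mu_1(1,r)>0$.*

*Proof.* Let $\varphi(z)=u(0)+u'(0)z-u(z)$, so that $cz^2/2\le\varphi(z)\le Cz^2/2$. The conditional expectations of $\varphi(Z(p,r))$ form a nonnegative signed proper map of $p$. By Lemma 1 and Jensen's inequality,

$$\mathbb E_r\varphi(Z(r,r))\ge rc\,\mu_1(1,r)^2/2.$$

Split the two agents in turn as in Step 2. Let $T'$ and $T''$ be the total net-payoff of the first side after each split. By (1) and $u$-sybilproofness,

$$\frac C2\,\mathbb E_r(T'')^2\ge\mathbb E_r\varphi(-T'')\ge\mathbb E_r\varphi(-T')\ge\frac cC\,\mathbb E_r\varphi(T')\ge\frac cC\,\mathbb E_r\varphi(Z(r,r)).$$

The identity in Step 3 now gives the bound. Positivity of $\mu_1(1,r)$ was shown in the proof of Theorem 1. ∎

### 7.3 Multi-outcome events

Restricting beliefs and reports to two fixed outcomes turns a multi-outcome mechanism into a binary one with the same incentive, budget and anonymity properties. So Theorems 1 and 5 apply at every consensus supported on two outcomes. We have not determined the optimal jackpot share at a consensus with larger support.

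## 8 Conclusion

Once truthfulness and sybilproofness cover even slightly risk-averse agents, no standard, strictly incentive compatible mechanism improves on the order of the variance of LWS. The share of the pot that is raffled can be improved. For implementations of WSWM on a binary event that serve a loss-averse agent, the limit at a consensus is exactly the entropy of the scoring rule, and RLW attains it.

As in CLW, wagers are exogenous and individual rationality refers to expected money. Inequality (7) shows that the latter cannot be strengthened in the setting of Theorem 1: under SIC, a risk-averse agent who agrees with his opponent would prefer to stay out. Two further questions remain open. One is the exact constant in the variance. The other is whether jackpots are needed at dispersed profiles when sybils must submit identical reports.
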